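# RefTest: Factuality Testing in Large Language Models from Reference Answers Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical tests for hallucination are calibrated on answers known to be wrong. When questions have many correct answers, a dataset with one reference per question supplies no such examples, because a mismatch need not be an error. We determine when true hallucinations can be controlled from references alone, and at what cost. Suppose that the notion of correctness lies in a known class, while the questions, the model and the annotator are arbitrary. A test should let hallucinations through with probability at most $\alpha$ and reject references with probability at most $\beta$. We prove that such a test can be learned if and only if a new parameter, the *reference dimension* $d$, is finite. Our procedure, **RefTest**, needs $O\big(\frac{d}{\alpha\beta}\log\frac1{\alpha\beta}\big)$ references. For $\alpha\le\beta$ this is optimal in the worst case, including the logarithm, already with two correct answers per question. At $\alpha=\beta=\epsilon$, every class with $d\ge2$ needs $\tilde\Theta(1/\epsilon)$, $\tilde\Theta(1/\epsilon^2)$ or infinitely many references. Adding labelled hallucinations can reduce the cost, but never makes an untestable class testable. The guarantees extend to covariate shifts with an unknown density ratio.

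## 1 Introduction

A large language model (LLM) can be made safer by withholding the answers that fail a factuality test. FactTest (Nie et al., 2024) gives this step a finite-sample guarantee. It compares generated answers with human references, treats the mismatches as a sample from the null hypothesis, and thresholds a certainty score by the umbrella algorithm of Tong et al. (2018).

Nie et al. point out that a reference may be only one of several correct answers. In that case the null sample contains correct answers, and the test loses its power. Suppose that the model and the annotator both choose uniformly among $\ell$ correct answers with different meanings. The model never hallucinates, yet a test that accepts at most an $\alpha$ fraction of mismatches accepts at most $\alpha+1/\ell$ of its output. A better score cannot help. For programs, proofs and explanations, $\ell$ can be very large.

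One remedy is to have experts grade the model's answers, but this must be repeated for each new model. We ask whether it is necessary: *when can a valid and powerful factuality test be learned without a single labelled hallucination, and how many references does it take?* **Our contributions are as follows.**

- We characterize the testable classes of correctness rules by their reference dimension. It is at most the VC dimension, and it can equal one when the VC dimension is infinite.
- We construct RefTest and prove finite-sample bounds on both errors. A lower bound shows that its worst-case sample size is optimal up to a constant factor when $\alpha\le\beta$.
- We find the dependence on the error level for each individual class, up to logarithms. This also measures the value of labelled hallucinations.
- We extend the guarantees to slightly misspecified classes and to covariate shifts with an unknown, bounded density ratio.

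## 2 Factuality Testing from References

This section defines the problem and the reference dimension, and then constructs RefTest. All proofs are in Appendix A. Implicit constants are universal unless a class is held fixed, and $\tilde\Theta$ also hides logarithmic factors.

### 2.1 Problem Formulation

Let $\mathcal Q$ and $\mathcal A$ be countable sets of questions and answers. A *correctness rule* is a function $h:\mathcal Q\times\mathcal A\to\{0,1\}$. It may accept any number of answers to a question. The true rule $h^*$ is an unknown member of a known class $\mathcal H$.

A *record* is a triple $(q,m,a)$. The question $q$ is drawn from $P$. Given $q$, the model's answer $m\sim M(\cdot\mid q)$ and the reference $a\sim A(\cdot\mid q)$ are drawn independently. References are correct, so $h^*(q,a)=1$. Otherwise $P$, $M$ and $A$ are arbitrary, and the annotator may ignore most correct answers. The *verdict* $h^*(q,m)$ is not observed.

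A test $f:\mathcal Q\times\mathcal A\to\{0,1\}$ accepts a pair by outputting 1. Its Type I and Type II errors are
$$
\mathcal R_0(f)=\mathbb P\big(f(q,m)=1,\ h^*(q,m)=0\big),\qquad \mathcal R_1(f)=\mathbb P\big(f(q,a)=0\big).
$$
We call $f$ *$(\alpha,\beta)$-good* if $\mathcal R_0(f)\le\alpha$ and $\mathcal R_1(f)\le\beta$.

A procedure receives $n$ independent records and may also draw finitely many unannotated pairs $(q,m)$. Let $n_{\mathcal H}(\alpha,\beta)$ be the least $n$ for which some procedure returns a good test with probability at least $7/8$, for all $h^*\in\mathcal H$, $P$, $M$ and $A$. The class is *testable* if this number is finite for all $\alpha,\beta>0$.

**Interpreting the Type I Error.** FactTest conditions on the null hypothesis. If the hallucination rate is at least $p$, running our procedure at level $\alpha p$ bounds the conditional error by $\alpha$.

**Interpreting the Type II Error.** Suppose that $M(m\mid q)\le\Gamma A(m\mid q)$ for all correct $m$. Then the probability that the model answers correctly and is rejected is at most $\Gamma\mathcal R_1(f)$. This holds with $\Gamma=1$ when correct answers are unique, and also in the example of Section 1. Nothing can be promised in general about correct answers that the annotator never gives. If the annotator always says 0 and the model always says 1, the correct sets $\{0\}$ and $\{0,1\}$ produce identical data.

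### 2.2 The Reference Dimension

A rule $h$ *fits* a triple $(q,m,a)$ if $h(q,a)=1$. Its verdict on that triple is $h(q,m)$.

**Definition 1.** Triples $z_1,\dots,z_d$ are *shattered* if, for every $y\in\{0,1\}^d$, some $h\in\mathcal H$ gives verdict $y_i$ on each $z_i$ and fits each $z_i$ with $y_i=0$. The *reference dimension* $d(\mathcal H)$ is the supremum of such $d$. Questions may repeat.

Thus each rule that rejects $m_i$ in the shattering must accept one fixed alternative $a_i$. Dropping this requirement gives the VC dimension, so $d(\mathcal H)\le\mathrm{VC}(\mathcal H)$. Section 4.3 shows that the gap can be infinite.

### 2.3 Finite-sample and Distribution-free Error Control

RefTest first builds a finite family of candidate tests, one of which is accurate. It cannot tell which one, so it then combines several. Set $\theta=\alpha\beta/8$. The sample sizes $N$ (even), $n'$ and $u$ are specified in Appendix A.

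**Step 1: Mixing.** Take $2N$ records. In each, independently with probability $1/2$, overwrite the model's answer by the reference. Call the first $N$ triples $z_1,\dots,z_N$. From the other $N$, keep only the first two coordinates, and call these pairs $x_1,\dots,x_N$.

**Step 2: Candidate Construction.** For each guess $y\in\{0,1\}^N$ of the verdicts, let
$$
V_y=\{h\in\mathcal H:\ h\text{ fits }z_i\text{ and gives it verdict }y_i\text{ for all }i\le N\}.
$$
Discard $y$ if $V_y$ is empty. For a finite multiset $S$ of pairs, let $g_{y,S}\in V_y$ accept as many elements of $S$ as possible. Ties are broken by a fixed rule that depends only on $V_y$ and $S$. Define a score and a candidate test by
$$
\hat\eta_y(x)=\frac2N\sum_{t=N/2+1}^{N}g_{y,\{x_1,\dots,x_{t-1},x\}}(x),\qquad v_y(x)=\mathbb I\big(\hat\eta_y(x)>1/2\big).
$$
The pair $x$ under test takes part in the maximization.

**Step 3: Screening.** Take $n'$ fresh records. Keep the candidates that reject at most $\theta n'$ of their references.

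**Step 4: Intersection.** Take $u$ unannotated pairs and start from $f\equiv1$. While some kept candidate $v$ rejects at least $\alpha u/4$ of the pairs that $f$ accepts, replace $f$ by $f\cdot v$. Return the final test $\hat f$.

**Theorem 1.** *Let $d(\mathcal H)\le d$, where $1\le d<\infty$, and let $\alpha,\beta,\delta\in(0,1/2]$. Put $L=d\log\frac1{\alpha\beta}+\log\frac1\delta$. With $O(L/(\alpha\beta))$ records and $O(L/\alpha^2)$ unannotated pairs, RefTest satisfies*
$$
\mathbb P\big(\mathcal R_0(\hat f)\le\alpha\ \text{ and }\ \mathcal R_1(\hat f)\le\beta\big)\ge1-\delta
$$
*for every $h^*\in\mathcal H$, every question distribution, every model and every annotator. The bound on $\mathcal R_1$ holds even if $h^*\notin\mathcal H$.*

The sample size depends on neither the length of the answers nor the number of correct ones.

The obstacle in the proof is that uniform convergence fails. A rule may fit every record, give every verdict correctly, and still reject most new correct answers. We show that such a rule can overfit in only one direction: it rarely accepts a new wrong answer. The maximization in Step 2 controls the other direction. A rule that accepts at least as many pairs as $h^*$ makes no more false rejections than false acceptances.

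### 2.4 Error Control under Misspecification

Exact realizability is not needed. It is enough that $\mathcal H$ contains a sufficiently accurate test.

**Theorem 2.** *In the setting of Theorem 1, let $h^*$ be arbitrary and allow references to be wrong. Suppose that some $h\in\mathcal H$ has $\mathcal R_0(h)\le\alpha/4$ and $\mathcal R_1(h)\le\alpha\beta/32$. A variant of RefTest returns an $(\alpha,\beta)$-good test with probability at least $1-\delta$. Its sample sizes exceed those of Theorem 1 by a factor $O(\log\frac1{\alpha\beta})$.*

The tolerance of order $\alpha\beta$ cannot be improved in general, as we show after the proof of Theorem 5(b).

## 3 Extension of RefTest to Covariate Shifts

References are often written for questions that differ from those seen in deployment. FactTest handles this by rejection sampling, and its analysis assumes that the density ratio is known. RefTest needs only an upper bound on the ratio.

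### 3.1 Setup

The questions in the records now come from a source distribution $\tilde P$. The unannotated pairs, and both errors, refer to a target distribution $P$ with $P(q)\le B\tilde P(q)$ for all $q$. The truth, the model and the annotator are the same in both domains. The number $B\ge1$ is known, and $P/\tilde P$ is not.

### 3.2 Error Control under Covariate Shift

We run RefTest with $\theta=\alpha\beta/(8B)$.

**Theorem 3.** *Put $L_B=d\log\frac B{\alpha\beta}+\log\frac1\delta$. With $O(BL_B/(\alpha\beta))$ source records and $O(L_B/\alpha^2)$ unannotated target pairs, the conclusions of Theorem 1 hold in the target domain.*

## 4 Optimality

We now address three questions. **Q1:** Is the sample size of RefTest optimal? **Q2:** Which classes are testable, and at what rate? **Q3:** What do labelled hallucinations add? Our lower bounds hold even when the distribution of $(q,m)$ is known.

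### 4.1 The Worst-case Class

**Theorem 4.** *Let $d\ge2$, $\alpha\le2^{-11}$ and $\beta\le1/32$. There is a class with $\mathcal A=\{0,1\}$ and $d(\mathcal H)\le d$ such that*
$$
n_{\mathcal H}(\alpha,\beta)=\Omega\Big(\frac{d\log(1/\alpha)}{\alpha\beta}\Big).
$$
*In the setting of Section 3, the lower bound is multiplied by $B$.*

Together with Theorem 1, this settles the regime $\alpha\le\beta$, in which the Type I error has priority. For the parameters of Theorem 4,
$$
\sup_{d(\mathcal H)\le d}n_{\mathcal H}(\alpha,\beta)=\Theta\Big(\frac{d\log(1/\alpha)}{\alpha\beta}\Big).
$$

### 4.2 Every Class

Whether the two error levels multiply depends on a second parameter.

**Definition 2.** Triples $z_1,\dots,z_s$ form a *hidden star* if there are $h_1,\dots,h_s\in\mathcal H$, each fitting all $s$ triples, such that $h_i$ gives verdict 0 on $z_j$ exactly when $i=j$. Let $s(\mathcal H)$ be the supremum of such $s$.

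In a hidden star, any one answer may be the wrong one, and the references do not reveal which.

**Theorem 5.** *Let $d=d(\mathcal H)\ge1$, $s=s(\mathcal H)$ and $\alpha,\beta\le1/32$.*

*(a) $n_{\mathcal H}(\alpha,\beta)\ge\dfrac{d-1}{32(\alpha+\beta)}$. This holds even if every record comes with its true verdict.*

*(b) If $s\ge2$, then $n_{\mathcal H}(\alpha,\beta)\ge\dfrac{\min\{s,1/\alpha\}}{128\beta}$.*

*(c) If $d$ and $s$ are finite, then $n_{\mathcal H}(\alpha,\beta)=O\big(\frac D\epsilon\log^2\frac D\epsilon\big)$, where $D=ds\log(3s)$ and $\epsilon=\min\{\alpha,\beta\}$.*

Combining Theorems 1 and 5 gives the characterization.

**Corollary 6.** *A class is testable if and only if its reference dimension is finite. If $2\le d<\infty$, $\epsilon\le1/32$ and $s_\epsilon=\min\{s,1/\epsilon\}$, then*
$$
\frac{d+s_\epsilon}{\epsilon}\ \lesssim\ n_{\mathcal H}(\epsilon,\epsilon)\ \lesssim\ \frac{d\,s_\epsilon}{\epsilon}\log^3\frac d\epsilon .
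$$

### 4.3 Comparing with Labelled Hallucinations

If an expert supplies the verdicts, Step 2 can use the true $y$. Lemma 3 then gives an $(\epsilon,\epsilon)$-good test from $O(\frac d\epsilon\log\frac1\epsilon)$ records. For a fixed class with $d\ge2$, the sample complexities as $\epsilon\to0$ are therefore as follows.

| Class | References alone | References and verdicts |
|---|---|---|
| $d<\infty$, $s<\infty$ | $\tilde\Theta(1/\epsilon)$ | $\tilde\Theta(1/\epsilon)$ |
| $d<\infty$, $s=\infty$ | $\tilde\Theta(1/\epsilon^2)$ | $\tilde\Theta(1/\epsilon)$ |
| $d=\infty$ | infinite | infinite |

**Verdicts without References.** Verdicts alone can be insufficient for a class that references alone make testable. Let $\mathcal Q=\mathbb N$. For each finite $U\subset\mathbb N$, let $h_U$ accept only the answer $\star$ when $q\in U$, and only a string naming $U$ otherwise.

This class has $d\le1$. Indeed, if two triples were shattered, one of $m_1\ne a_1$ would be a name. That name would have to be accepted under two different verdict patterns, although it determines the rule. The VC dimension is infinite, since every finite set of pairs $(q,\star)$ is shattered in the VC sense. When references are not observed, the proof of Theorem 5(a) does not need a fixed alternative $a_i$. It therefore applies to these pairs and rules out testing from verdicts alone.

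**Testing without Answering.** When correct answers are unique, $s\le1$ and Definition 1 reduces to the dimension of Natarajan (1989). Brukhim et al. (2022, Theorems A and 2) construct a class of Natarajan dimension one that is not PAC learnable. Theorem 1 therefore cannot be obtained by first learning to answer and then comparing answers.

## 5 Related Work

**Factuality of LLMs.** FactTest (Nie et al., 2024) controls the acceptance of mismatches without any class assumption. Its power bound requires a score that is uniformly close, after a monotone transformation, to the probability of a match. We assume a class instead, learn the score, and control true hallucinations. Karbasi et al. (2025) study detection in the limit, where one must decide whether a model ever errs, and find that negative examples are essential for most language collections. For the error rates studied here, negative examples do not affect feasibility. Joshi et al. (2025) and Hanneke et al. (2026) study how to produce an answer when several are correct.

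**Learning from Positive and Unlabelled Data.** The closest earlier result is due to Goldwasser et al. (2020). Their selective classifier, applied with references as training data and model answers as test data, gives an $(\epsilon,\epsilon)$-good test from $\tilde O(\mathrm{VC}(\mathcal H)/\epsilon^2)$ samples. For their problem they prove a lower bound of order $\mathrm{VC}/\epsilon^2$, without a logarithm. Step 4 is a version of their Rejectron algorithm, and Lee et al. (2025) use a similar intersection. Our results replace the VC dimension by a necessary and sufficient parameter, and show that the logarithm is needed. The use of intersections in Theorem 5(c) goes back to Natarajan (1987). Hidden stars adapt the star number of Hanneke and Yang (2015), which Hanneke (2024) related to intersection closures.

**Learning without Uniform Convergence.** Multiclass prediction is governed by the DS dimension (Brukhim et al., 2022; Pabbaraju, 2026). The Natarajan dimension takes over once the label is confined to a short list (Brukhim et al., 2022; Cohen et al., 2025). Lemma 1 views $\mathcal H$ as a partial concept class (Alon et al., 2021). Enumerating labelings to build candidates follows Hopkins et al. (2022). The two martingales in Lemma 3 follow Aden-Ali et al. (2023), and the compression argument in Theorem 5(c) follows David et al. (2016).

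## 6 Conclusion: Summary and Limitations

**Summary.** References alone support a valid and powerful factuality test exactly when the reference dimension is finite. RefTest attains the optimal worst-case sample size for $\alpha\le\beta$, and it tolerates mild misspecification and unknown bounded shifts. Hidden stars decide whether the absence of labelled hallucinations squares the cost.

**Limitations.** The Type I guarantee needs a class that contains an accurate rule. By Theorem 5(a), some such assumption is unavoidable. RefTest enumerates verdict patterns and optimizes over $\mathcal H$, so it is not efficient in general, and we report no experiments. Optimality is proved at constant confidence. For an individual class, the bounds of Corollary 6 can differ by a factor of $d$ and logarithms.

## A Derivation and Proof

Let $\Phi(n)=\sum_{j\le d}\binom nj$, which is at most $(en/d)^d$ for $n\ge d$. The Sauer–Shelah lemma states that a subset of $\{0,1\}^n$ with VC dimension at most $d$ has at most $\Phi(n)$ elements.

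We use two Chernoff bounds for a binomial variable $X$. If $\mathbb EX\le\mu$, then $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$.

### A.1 An Accurate Candidate

Call $h$ *decisive* on $(q,m,a)$ if $h(q,m)=1$ or $h(q,a)=1$.

**Lemma 1.** *Given $n$ triples, the rules in $\mathcal H$ that are decisive on all of them produce at most $\Phi(n)$ verdict patterns. In particular, Step 2 produces at most $\Phi(N)$ candidates.*

*Proof.* A decisive rule fits every triple on which its verdict is 0. So if these patterns shatter a set of indices in the VC sense, the corresponding triples are shattered in the sense of Definition 1. Apply the Sauer–Shelah lemma. ∎

In Lemmas 2 and 3, $z_1,\dots,z_{2N}$ are i.i.d. from any distribution on triples that $h^*\in\mathcal H$ fits almost surely. The pair $x_t$ consists of the first two coordinates of $z_{N+t}$. The vector $y^*$ lists the verdicts of $h^*$ on $z_1,\dots,z_N$, so that $h^*\in V_{y^*}$.

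**Lemma 2.** *Let $1\le w\le N/2$ be an integer. Let $E$ be the event that every $h\in V_{y^*}$ satisfies*
$$
\#\{t\le N:\ h(x_t)=1,\ h^*(x_t)=0\}<2w.
$$
*Then $\mathbb P(E^c)\le\Phi(2N)2^{-w}$.*

*Proof.* A rule in $V_{y^*}$ need not be decisive on the second half of the sample, so we cannot count its patterns on all $2N$ triples. We count on smaller sets instead.

For $W\subseteq J\subseteq[2N]$, call $W$ *flippable in $J$* if $h^*$ gives verdict 0 throughout $W$ and some $h\in\mathcal H$ has the following two properties:

- it gives verdict 1 throughout $W$;
- for each $i\in J\setminus W$, it fits $z_i$ and gives it the same verdict as $h^*$.

Such an $h$ is decisive throughout $J$, and distinct sets $W$ give distinct patterns on $J$. By Lemma 1, at most $\Phi(|J|)$ sets are flippable in $J$. By exchangeability, when $|J|=N+w$, a fixed $w$-subset of $J$ is flippable with probability at most $\Phi(N+w)/\binom{N+w}w$.

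Let $X$ count the $w$-subsets $W$ of $\{N+1,\dots,2N\}$ that are flippable in $[N]\cup W$. Then
$$
\mathbb EX\le\binom Nw\frac{\Phi(N+w)}{\binom{N+w}w}\le\Phi(2N).
$$
If $E$ fails, one rule in $V_{y^*}$ makes $2w$ false acceptances, and every $w$-subset of them is counted. Hence $X\ge\binom{2w}w\ge2^w$. Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $\gamma,\delta\in(0,1/2]$. There is an even $N=O\big((d\log\frac1\gamma+\log\frac1\delta)/\gamma\big)$ such that*
$$
w:=\lceil\log_2(3\Phi(2N)/\delta)\rceil\le\gamma N/48. \tag{1}
$$
*For this $N$, with probability at least $1-\delta$, we have $\mathbb P_x\big(v_{y^*}(x)\ne h^*(x)\big)\le\gamma$, where $x$ is an independent copy of $x_1$.*

*Proof.* The existence of $N$ follows from $\Phi(2N)\le(2eN/d)^d$. Write $g_S=g_{y^*,S}$, and let $S_t$ be the multiset $\{x_1,\dots,x_t\}$. For $N/2<t\le N$, define
$$
I_t=\mathbb I\big(g_{S_t}(x_t)\ne h^*(x_t)\big),\qquad e_t=\mathbb P_x\big(g_{\{x_1,\dots,x_{t-1},x\}}(x)\ne h^*(x)\big).
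$$
All sums below run over these $t$.

1) *Errors within the sample.* Since $h^*\in V_{y^*}$, the rule $g_{S_t}$ accepts at least as many elements of $S_t$ as $h^*$ does. Its false rejections in $S_t$ are therefore at most as many as its false acceptances. On $E$, it makes at most $4w$ errors in $S_t$.

2) *Backward martingale.* Let $\mathcal G_t$ be generated by $z_1,\dots,z_N$, the multiset $S_t$, and $x_{t+1},\dots,x_N$. The event $E$, the rule $g_{S_t}$ and the variables $I_{t+1},\dots,I_N$ are determined by $\mathcal G_t$. Given $\mathcal G_t$, the pair $x_t$ is uniform in $S_t$. So on $E$,
$$
\mathbb E[2^{I_t}\mid\mathcal G_t]\le1+4w/t\le1+8w/N.
$$
Conditioning successively on $\mathcal G_{N/2+1},\dots,\mathcal G_N$ gives
$$
\mathbb E\big[\mathbb I_E\,2^{\sum I_t}\big]\le(1+8w/N)^{N/2}\le e^{4w}\le2^{6w}.
$$
Thus $\mathbb P(E,\ \sum I_t>7w)\le2^{-w}$.

3) *Forward martingale.* Given $z_1,\dots,z_N$ and $x_1,\dots,x_{t-1}$, the conditional mean of $2^{-I_t}$ is $1-e_t/2\le e^{-e_t/2}$. Hence
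$$
\mathbb E\big[e^{\sum e_t/2}\,2^{-\sum I_t}\big]\le1.
$$
With probability at least $1-2^{-w}$, it follows that $\sum e_t\le2\ln2\,(\sum I_t+w)$.

By these bounds and Lemma 2, we have $\sum e_t\le16w\ln2\le12w$, except with probability $3\Phi(2N)2^{-w}\le\delta$. If $v_{y^*}$ errs at $x$, then at least $N/4$ of its $N/2$ voters err there. Its error is therefore at most $4\sum e_t/N\le48w/N\le\gamma$. ∎

### A.2 Proofs of Theorems 1, 2 and 3

We work in the setting of Section 3, with $\theta=\alpha\beta/(8B)$. Taking $B=1$ covers the case without shift. Source errors are denoted by $\tilde{\mathcal R}_0$ and $\tilde{\mathcal R}_1$. Every test satisfies $\mathcal R_j\le B\tilde{\mathcal R}_j$ for $j=0,1$.

**Lemma 4.** *Apply Steps 3 and 4 to a fixed family of at most $K\ge1$ tests, with*
$$
n'\ge\frac6\theta\ln\frac{3K}\delta,\qquad u\ge\frac{16}\alpha\Big(\frac4\alpha\ln(K+1)+\ln\frac3\delta\Big).
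$$
*Then $\mathcal R_1(\hat f)\le\beta$ with probability at least $1-\delta/3$. If the family contains $v^*$ with $\tilde{\mathcal R}_1(v^*)\le\theta/2$ and $\mathcal R_0(v^*)\le\alpha/2$, then $\hat f$ is $(\alpha,\beta)$-good with probability at least $1-\delta$.*

*Proof.* The probability that some test with $\tilde{\mathcal R}_1>2\theta$ passes the screening is at most $Ke^{-\theta n'/4}\le\delta/3$. Each round of Step 4 removes at least $\alpha u/4$ pairs, so there are at most $4/\alpha$ rounds. Outside the exceptional event, a union bound gives
$$
\mathcal R_1(\hat f)\le(4/\alpha)\cdot2B\theta=\beta.
$$

The test $v^*$ passes the screening except with probability $e^{-\theta n'/6}\le\delta/3$. When it passes, the stopping rule ensures that fewer than $\alpha u/4$ unannotated pairs are accepted by $\hat f$ and rejected by $v^*$.

There are at most $(K+1)^{4/\alpha}$ products $f$ of at most $4/\alpha$ tests from the family. Consider one with $\mathbb P(f(q,m)=1,\ v^*(q,m)=0)>\alpha/2$. The probability that fewer than $\alpha u/4$ unannotated pairs fall in this event is at most $e^{-\alpha u/16}$. By the choice of $u$, the sum of these probabilities is at most $\delta/3$. Outside the three exceptional events,
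$$
\mathcal R_0(\hat f)\le\mathbb P\big(\hat f(q,m)=1,\ v^*(q,m)=0\big)+\mathcal R_0(v^*)\le\alpha.\qquad∎
$$

**Proof of Theorems 1 and 3.** The mixed triples are i.i.d., and $h^*$ fits them. Their pairs follow an equal mixture of the source distributions of $(q,m)$ and $(q,a)$. Apply Lemma 3 with $\gamma=\theta/4$ and failure probability $\delta/2$. The candidate $v^*=v_{y^*}$ then has $\tilde{\mathcal R}_0(v^*)\le\theta/2$ and $\tilde{\mathcal R}_1(v^*)\le\theta/2$. In particular, $\mathcal R_0(v^*)\le B\theta/2\le\alpha/2$.

Condition on the candidates, and apply Lemma 4 with $K=\Phi(N)$ and failure probability $\delta/2$. We have $N=O(L_B/\theta)$, and (1) gives $\ln K\le w=O(L_B)$. So $n'=O(L_B/\theta)$ and $u=O(L_B/\alpha^2)$ suffice. Neither the bound on $K$ nor the first claim of Lemma 4 uses $h^*\in\mathcal H$. ∎

**Proof of Theorem 2.** Here $\theta=\alpha\beta/8$. Call a record *bad* if $h$ does not fit it, which has probability at most $\theta/4$. Take $N$ from Lemma 3 with $\gamma=\theta/8$ and failure probability $\delta/3$.

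Draw and mix $3N$ records. For every way of deleting at most $2\theta N$ of them, run Step 2 on the first $2N$ that remain. Pool all the resulting candidates. Their number $K$ satisfies
$$
\ln K\le2\theta N\ln\frac{3e}{2\theta}+\ln\Phi(N)=O\Big(L\log\frac1\theta\Big).
$$

At most $2\theta N$ records are bad, except with probability $e^{-\theta N/3}$, which is at most $\delta/3$ by (1). One of the runs then uses exactly the first $2N$ records that are not bad. If we extend the sample to an infinite sequence, these records are i.i.d. from the distribution conditioned on not being bad.

Apply Lemma 3 to that distribution, with $h$ in the role of $h^*$. Except with probability $\delta/3$, it gives a candidate $v^*$ whose conditional disagreement with $h$ is at most $\theta/4$, both on $(q,m)$ and on $(q,a)$. Adding the probability of a bad record yields
$$
\mathcal R_1(v^*)\le\theta/2,\qquad\mathcal R_0(v^*)\le\mathcal R_0(h)+\theta/2\le\alpha/2.
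$$
Lemma 4, with failure probability $\delta/3$, completes the proof. ∎

### A.3 Proof of Theorem 4

1) *Construction.* Let $k=\lfloor d/2\rfloor$ and $\rho=16\beta\le1/2$. Let $r$ be the largest power of two not exceeding $1/(8\alpha)$. Then $r\ge256$ and $r>1/(16\alpha)$.

Questions follow the uniform measure $\mu$ on $[k]\times\mathbb F_r^2$, a union of $k$ planes. Choose a non-vertical line in each plane, and let $W$ be the union of these lines, so that $\mu(W)=1/r$. Under $h_W$, answer 0 is always correct, and answer 1 is correct exactly outside $W$. Lines cannot shatter three points of a plane. The class of all $h_W$ therefore has VC dimension, and hence reference dimension, at most $2k$.

The model always answers 1. Outside $W$, the annotator answers 1 with probability $\rho$. In all other cases the annotator answers 0. We draw the $k$ lines independently and uniformly.

2) *A fixed test is rarely good.* Fix $f$ and put $R=\{q:f(q,1)=0\}$. Let $b_j$ be the fraction of plane $j$ that lies in $R$, and let $c_j$ be the fraction of line $j$ that lies in $R$.

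Suppose that $f$ is good for $W$. Then $\mu(W\setminus R)\le\alpha\le1/(8r)$, so the $c_j$ average at least $7/8$. Also $\rho\,\mu(R\setminus W)\le\beta$, so the $b_j$ average at most $1/16+1/r\le1/8$. The differences $c_j-b_j$ are at most 1 and average at least $3/4$. At least $k/2$ of them are therefore at least $1/2$.

The values of a random affine function at distinct points are uniform and pairwise independent. So $c_j$ has mean $b_j$ and variance at most $1/(4r)$. Chebyshev's inequality gives $\mathbb P(c_j-b_j\ge1/2)\le1/r$. By independence across planes,
$$
\mathbb P_W(f\text{ is good for }W)\le2^kr^{-k/2}=(4/r)^{k/2}. \tag{2}
$$

3) *Each record carries little information.* Consider a comparison annotator who answers 1 with probability $\rho$ on every question. The Kullback–Leibler divergence of a true record from a comparison record is $r^{-1}\ln\frac1{1-\rho}\le2\rho/r$. Unannotated pairs have the same distribution in both experiments.

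In the comparison experiment, the output is independent of $W$, so (2) bounds the probability that it is good for $W$. In the true experiment, this probability is at least $7/8$. Apply the data-processing inequality to this event, under the joint distributions of $W$ and the data. Using $r\ge256$, we obtain
$$
\frac{2n\rho}r\ge\frac78\cdot\frac k2\ln\frac r4-\ln2\ge\frac k5\ln r.
$$
Thus $n\ge kr\ln r/(160\beta)$, as required.

For the covariate shift, add a question on which every rule accepts both answers and both annotators answer 0. Give it source probability $1-1/B$, spread the remaining mass according to $\mu$, and keep $\mu$ as the target. The divergence per record is then divided by $B$. ∎

### A.4 Proof of Theorem 5

**Proof of (a).** It suffices to prove the bound for each finite shattered sequence $(q_j,m_j,a_j)_{j\le d}$ with $d\ge2$. Put $\gamma=8(\alpha+\beta)$. Let $J$ equal 1 with probability $1-\gamma$, and each other index with probability $\gamma/(d-1)$.

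Set $y_1=1$, draw $y_2,\dots,y_d$ as fair bits, and let $h^*$ be a rule that realizes $y$ in Definition 1. The question is $q_J$. The reference is $m_J$ if $y_J=1$ and $a_J$ otherwise, so it is correct. The model answers $m_{J'}$, where $J'$ is drawn independently from the conditional distribution of $J$ given the question. A record and its verdict depend on $y$ only through $y_J$ and $y_{J'}$. Unannotated pairs do not depend on $y$.

Let $Z$ be the fraction of indices $j\ge2$ with $\hat f(q_j,m_j)\ne y_j$. Each such index contributes its mass to one of the two errors, so $\mathcal R_0(\hat f)+\mathcal R_1(\hat f)\ge\gamma Z$. A good test therefore has $Z\le1/8$. Success with probability $7/8$ would imply $\mathbb EZ\le15/64$.

Now let $n\le(d-1)/(4\gamma)$. Each $j\ge2$ is absent from all $2n$ indices with probability at least $1/2$. When it is absent, $y_j$ is a fair bit independent of the output. So $\mathbb EZ\ge1/4$, a contradiction. ∎

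**Proof of (b).** Let $r=\min\{s,\lceil1/\alpha\rceil-1\}$, so that $2\le r<1/\alpha$ and $r\ge\min\{s,1/\alpha\}/2$. Take a hidden star $(q_j,m_j,a_j)_{j\le r}$, and let $\rho=16\beta$.

The truth is $h_i$, with $i$ uniform on $[r]$. For $J$ uniform on $[r]$, the pair $(q,m)$ is distributed as $(q_J,m_J)$. To generate $(q,a)$, take $q=q_J$. If $J\ne i$, take $a=m_J$ with probability $\rho$. In all other cases take $a=a_J$. As always, $m$ and $a$ are independent given $q$.

For a test $f$, put $R=\{j:f(q_j,m_j)=0\}$. If $f$ is good, then $i\in R$, because $\alpha<1/r$. Also $\rho(|R|-1)/r\le\beta$. So a fixed test is good for at most a fraction $1/r+1/16\le9/16$ of the indices $i$.

Compare with the annotator who takes $a=m_J$ with probability $\rho$ for every $J$, including $J=i$. These data are independent of $i$, and each record is within total variation distance $\rho/r$ of a true one. Hence $7/8\le9/16+n\rho/r$, which gives $n\ge5r/(256\beta)$ and proves the claim. ∎

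This construction also shows that the tolerance in Theorem 2 has the right order. Let $s\ge1/\alpha$, and let the comparison annotator be the actual one. Then $\mathcal R_0(h_i)=0$ and $\mathcal R_1(h_i)=\rho/r\le32\alpha\beta$. Yet no procedure succeeds with probability above $9/16$ for every $i$, whatever the sample size.

For part (c), let $\mathcal H^\cap$ consist of the pointwise minima of the nonempty subfamilies of $\mathcal H$. Note that $d\ge1$ implies $s\ge1$.

**Lemma 5.** *$d(\mathcal H^\cap)=O(ds\log(3s))$.*

*Proof.* Suppose that $\mathcal H^\cap$ shatters $\ell\ge d$ triples. Fix a pattern $y$, realized by the minimum of a family $\mathcal F\subseteq\mathcal H$. Every rule in $\mathcal F$ gives verdict 1 where $y_i=1$ and fits $z_i$ where $y_i=0$. It is therefore decisive on all $\ell$ triples.

Choose a minimal nonempty subfamily of $\mathcal F$ whose minimum still has pattern $y$. If it has more than one member, each member is the only one to give verdict 0 on some triple. All members fit these triples, so the triples form a hidden star. In either case the subfamily has at most $s$ members.

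Every $y$ is thus a minimum of at most $s$ of the patterns counted in Lemma 1. Hence $2^\ell\le\Phi(\ell)^s\le(e\ell/d)^{ds}$, which gives the claim. ∎

**Proof of (c).** Given $n$ records, let $\hat h\in\mathcal H^\cap$ be the minimum of all rules in $\mathcal H$ that fit them. It accepts every observed reference, and $\hat h\le h^*$. Let $\mathcal Z$ consist of the $2n$ triples $(q_i,m_i,a_i)$ and $(q_i,a_i,a_i)$, all of which $\hat h$ fits.

Take $N$ from Lemma 3 for the class $\mathcal H^\cap$, with $\gamma=1/4$ and $\delta=1/2$. By Lemma 5, $N=O(D)$. A *description* is a list of $2N$ entries. Each entry consists of a record index, a bit selecting one of that record's two triples, and a verdict bit. A description determines a test through Step 2, run with $\mathcal H^\cap$. If $V_y$ is empty, we take the test that rejects everything.

Apply Lemma 3 with $\hat h$ as the truth. For every distribution on $\mathcal Z$, some description gives a test that disagrees with the verdicts of $\hat h$ with probability at most $1/4$. By the minimax theorem for finite games, there is a distribution on descriptions under which each triple of $\mathcal Z$ is misjudged with probability at most $1/4$.

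Draw $T$ descriptions from this distribution, where $T$ is the least odd integer above $8\ln(2n)$. By Hoeffding's inequality, their majority vote misjudges a given triple with probability at most $e^{-T/8}<1/(2n)$. So some list of $T$ descriptions has a majority vote that agrees with $\hat h$ throughout $\mathcal Z$. The procedure returns the first such vote. It accepts all $n$ references and rejects every wrong model answer in the sample.

Put $k=2NT=O(D\log n)$. There are at most $(4n)^k$ lists, and the test of a fixed list depends on at most $k$ records. Condition on those records. If either error of the test exceeds $\epsilon$, then each remaining record independently exhibits an error with probability greater than $\epsilon$. The returned test therefore fails to be good with probability at most
$$
(4n)^ke^{-\epsilon(n-k)}.
$$
This is at most $1/8$ for some $n=O\big(\frac D\epsilon\log^2\frac D\epsilon\big)$. ∎

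**Proof of Corollary 6.** Theorem 1 shows that finite reference dimension suffices, and Theorem 5(a) shows that it is necessary. The lower bound combines parts (a) and (b) of Theorem 5. The upper bound follows from part (c) when $s\le1/\epsilon$, and from Theorem 1 otherwise. ∎
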